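# Pilot-Explorer: The Exact Limit and a Regret Dichotomy for Minimax Active Model Estimation in MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner explores an unknown Markov decision process (MDP) for $t$ steps and is judged by the largest expected $\ell_1$ error among its estimated transition distributions. Existing analyses optimize a surrogate for this risk. They approach the optimal surrogate value $V^\star$ at rate $\widetilde O(t^{-1/3})$, up to a multiplicative slack.

We determine the limit of the risk itself. In every communicating MDP without deterministic transitions, a two-stage algorithm, Pilot-Explorer, attains $\sqrt{2/\pi}\,V^\star/\sqrt t+O(t^{-3/2})$. No policy and estimator can improve on this by more than $O(t^{-3/2})$ throughout an open set of kernels. Not knowing the dynamics therefore costs a bounded number of steps. We then characterize when this cost is uniformly bounded. Under a condition that all lazy kernels satisfy, the local minimax cost is $O(1)$ steps if the optimal allocation is unique for all nearby kernels, and $\Theta(\sqrt t)$ steps otherwise.

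## I. Introduction

Learning a transition kernel from one trajectory is a basic task in model-based and reward-free reinforcement learning. Some state–action pairs are noisy and need many samples, and some are hard to reach. A model is only as reliable as its worst row, so a natural risk is the largest expected error over the pairs. We ask how small this risk can be after $t$ steps, and how many steps are lost because the dynamics are unknown.

When each distribution can be sampled directly, adaptive allocation has relative excess risk $\widetilde O(t^{-1/2})$ for squared error [1], [2] and $\widetilde O(t^{-1/4})$ for $\ell_1$ error [3]. Lower bounds of order $t^{-1/2}$ are known for a criterion that takes the maximum inside the expectation [4].

For MDPs, Tarbouriech and Lazaric [5] obtained the rate $\widetilde O(t^{-1/3})$ and asked whether the slowdown is intrinsic. Tarbouriech et al. [6] obtained the same relative rate for model estimation in ergodic MDPs, with logarithmic factors in the leading term. The closest work is κ-Explorer, by Gu, Mitra and Javidi [7]. They pose the risk studied here, replace it by a surrogate $V$, and bound the surrogate by $\frac{1+\varepsilon}{1-\varepsilon}V^\star+\widetilde O(t^{-1/3})$. Their Bayesian version [8] keeps this rate. Neither paper gives a converse.

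Two obstacles separate these results from a sharp answer. First, the transitions being estimated also drive the trajectory, so sample counts are random and correlated with the errors. Second, flow conservation turns the optimal allocation into the solution of a linear program. Under direct sampling the allocation depends smoothly on the unknown distributions, whereas in an MDP it has kinks and jumps.

This paper identifies the exact limit of the risk, with relative error $O(1/t)$ in both directions. It also shows that kinks and jumps have different statistical costs. A jump forces every procedure to lose order $\sqrt t$ steps. A kink costs only $O(1)$ steps, because a slight shrinkage of some rows toward the kink frees samples for the other rows.

Several ingredients are classical. Two-stage sampling and bounded regret come from sequential estimation [9], [10]. The effect of $O(1/t)$ shifts of an estimator underlies second-order minimax theory [11]. Bias at kinks is studied in [12], and degeneracy of linear programs plays a related role in online allocation [13]. Our expansions use Nagaev's spectral method [14] and Lindeberg's replacement argument.

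## II. Problem Formulation

The MDP has $S$ states and finitely many actions. We index state–action pairs by $i=(s,a)$, write $s(i)=s$, and set $P_i=P(\cdot\mid s,a)$. The initial distribution is fixed. In $t$ steps, pair $i$ is visited $T_i$ times and leads to state $j$ in $T_{ij}$ of these visits.

Following [7], define
$$
c_i=\sum_j\sqrt{P_{ij}(1-P_{ij})},\qquad
V^\star=\min_{d\in\mathcal D^{(P)}}\max_i\frac{c_i}{\sqrt{d_i}},
$$
where $\mathcal D^{(P)}$ is the set of stationary occupancy measures. A minimizer $d^\star$ is a *minimax allocation*. Its entries are at least $d_{\min}:=\min_i c_i^2/(V^\star)^2$. We keep the standing hypothesis of [7].

**Assumption 1.** The MDP is communicating, and $c_i>0$ for every $i$.

This is a property of the zero pattern of $P$. We fix such a pattern and let $\mathcal P$ be the set of kernels having it. Thus $\mathcal P$ is a product of open simplices. Neighborhoods, derivatives and Lebesgue measure refer to $\mathcal P$. Our algorithm is not told the pattern, and our lower bounds hold even if it is known.

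A *procedure* is any randomized history-dependent policy together with any estimator $\widetilde P$. With $\gamma=\sqrt{2/\pi}$, define
$$
R_t(P)=\max_i\mathbb E\|\widetilde P_i-P_i\|_1,\qquad
R_t^\star(P)=\frac{\gamma V^\star}{\sqrt t},\qquad
\mathrm{Reg}_t(P)=\frac{R_t(P)}{R_t^\star(P)}-1 .
$$
A small regret $\rho$ amounts to losing about $2\rho t$ steps. The minimax regret over $\mathcal K\subset\mathcal P$ is
$$
\mathfrak R_t(\mathcal K)=\inf_{\text{procedures}}\ \sup_{P\in\mathcal K}\mathrm{Reg}_t(P).
$$

Let $g_i=P_i-\mathbf 1_{s(i)}$. These vectors lie in $H=\{h\in\mathbb R^S:\sum_s h_s=0\}$. They span $H$, because a function orthogonal to all of them is harmonic for an irreducible chain and hence constant. For a demand vector $b>0$, consider the dual pair of linear programs
$$
\begin{aligned}
L(P,b)&=\min\Big\{\sum_i x_i:\ x\ge b,\ \sum_i x_ig_i=0\Big\}\\
&=\max\Big\{\sum_i\lambda_ib_i:\ \lambda_i=1+g_i\cdot h\ge0,\ h\in H\Big\}.
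\end{aligned}\tag{1}
$$
Unless stated otherwise, $b_i=c_i^2$ and we write $L(P)$. Then $L=(V^\star)^2$, and the minimax allocations are the normalized optimal $x$. We call $\lambda_i$ the *price* of pair $i$.

For a set $B$ of $S-1$ pairs, let $\Delta_B$ be the Gram determinant of $(g_i)_{i\in B}$. If $\Delta_B>0$, then $B$ is a *basis*. It determines a unique $x^B$ that satisfies the flow equation and equals $b$ off $B$. It also determines unique $h^B,\lambda^B$ with $\lambda^B=0$ on $B$. The basis is *optimal* if $x^B\ge b$ and $\lambda^B\ge0$. An optimal basis always exists.

**Definition.** A kernel is *tied* if it has an optimal basis $B$ with $\lambda_i^B=0$ for some $i\notin B$.

## III. Pilot-Explorer: Algorithm and Main Result

### A. Pilot-Explorer

For each set $B$ of $S-1$ pairs and each $k\in B$, put
$$
\theta_{B,k}=\Delta_B\,(x_k^B-c_k^2).
$$
By Cramer's rule this extends to a real-analytic function on $\mathcal P$. Let $\Theta$ be the family of these functions. Their zero sets contain the points where a basis stops being feasible.

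For $\theta\in\Theta$, let
$$
y_i^\theta=\big(\mathrm{diag}(P_i)-P_iP_i^\top\big)\nabla_i\theta,
$$
where $\nabla_i$ is the gradient in row $i$. This vector sums to zero, is supported on the support of $P_i$, and vanishes only if $\nabla_i\theta$ does. With $\varrho(x)=1/(1+x^2)$, define
$$
r_i(Q)=\sum_{\theta\in\Theta}\|y_i^\theta(Q)\|_2^2\,\varrho\big(\sqrt t\,\theta(Q)\big),\qquad
f_i(Q)=-K_2\sum_{\theta\in\Theta}y_i^\theta(Q)\arctan\big(\sqrt t\,\theta(Q)\big).
$$
The bounded pseudo-counts $f_i$ shrink row $i$ toward the kinks, and $r_i$ measures how much the row gains from this.

Write $\mu(\pi,P)$ for the stationary occupancy of a positive policy $\pi$, and $\mu^0(P)$ for that of the uniform policy.

> **Algorithm 1: Pilot-Explorer**
>
> **Input:** horizon $t$, pilot fraction $\eta$, constants $K_1,K_2\ge0$.
>
> 1. Take uniform actions for $m=\lfloor\eta t\rfloor$ steps. Let $Q$ be the empirical kernel.
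> 2. Set $b_i=c_i^2(Q)-K_1t^{-1/2}r_i(Q)$. Let $B$ be the first optimal basis for $(Q,b)$ in a fixed order, and let $d=x^B/\sum_i x_i^B$.
> 3. For the remaining $n=t-m$ steps, follow $\pi(a\mid s)\propto t\,d_{s,a}-m\,\mu^0_{s,a}(Q)$.
> 4. Return $\widetilde P_{ij}=(T_{ij}+f_{ij}(Q))/T_i$.

If a step is undefined or produces negative probabilities, the algorithm falls back on uniform actions or the empirical estimator. With $K_1=K_2=0$, it plans once and returns the empirical kernel.

### B. Main Theorems

As in [7], the input $\eta>0$ must satisfy $\eta\le d_{\min}/2$ on the kernels considered. Constants may depend on these kernels and on $\eta,K_1,K_2$, but never on $t$. All bounds are for sufficiently large $t$.

**Theorem 1 (exact limit).** *Suppose Assumption 1 holds, and let $\mathcal K\subset\mathcal P$ be compact.*

*(a) If $\mathcal K$ has nonempty interior, then $\mathfrak R_t(\mathcal K)\ge-C/t$.*

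*(b) Pilot-Explorer has $\sup_{\mathcal K}\mathrm{Reg}_t\le C/\sqrt t$. There is an open set $\mathcal P_{\rm reg}$ of full measure such that $\sup_{\mathcal K}\mathrm{Reg}_t\le C/t$ whenever $\mathcal K\subset\mathcal P_{\rm reg}$ and $K_1=K_2=0$.*

*(c) Take $K_1=K_2=0$ and $\tau=t^{-1/4}$. In Step 2, use the first $B$ with $\Delta_B>\tau$, $x^B\ge b-\tau$ and $\lambda^B\ge-\tau$. Then, for every $P\in\mathcal P$,*
$$
R_t(P)\le\sqrt{\frac2\pi}\,\frac{V^\star}{\sqrt t}+\frac{C(P)}{t^{3/2}} .
$$

The next theorem determines which uniform rate is the true one, including on the exceptional set. It requires that changing the holding probability of a pair changes the flux that the pair demands. Define
$$
\chi_i=\frac{d}{d\epsilon}\Big[(1+\epsilon)\,c_i^2(P_i+\epsilon g_i)\Big]_{\epsilon=0}.
$$

**Assumption 2.** For every $i$, $P_{i,s(i)}>0$ and $\chi_i\ne0$.

With $p=P_i$ and $s=s(i)$, differentiation gives
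$$
\frac{\chi_i}{c_i}=(3p_s-1)\sqrt{\frac{1-p_s}{p_s}}+\sum_{j\ne s}(2-3p_j)\sqrt{\frac{p_j}{1-p_j}} .
$$
Hence Assumption 2 holds whenever all holding probabilities $P(s\mid s,a)$ exceed $1/3$, whatever the transition graph.

**Theorem 2 (dichotomy).** *Let $\mathcal K\subset\mathcal P$ be compact with nonempty interior, and suppose Assumptions 1 and 2 hold on $\mathcal K$.*

*(i) If no kernel in $\mathcal K$ is tied, then $|\mathfrak R_t(\mathcal K)|\le C/t$.*

*(ii) If an interior point of $\mathcal K$ is tied, then $\mathfrak R_t(\mathcal K)\asymp t^{-1/2}$.*

*Pilot-Explorer attains the upper bounds when $K_1$, and then $K_2$, are chosen large enough. Moreover, a kernel satisfying both assumptions is tied if and only if it is a limit of kernels with more than one minimax allocation.*

Untied kernels form an open set by Lemma 2 below. Theorem 2 therefore classifies the small neighborhoods of every kernel satisfying the assumptions.

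**Example.** Take two states and two actions. List the probabilities of switching state, first for the actions of state 1 and then for those of state 2.

At $(\frac12,\frac12,\frac14,\frac14)$, the demands are $(1,1,\frac34,\frac34)$. Optimality requires $x_3+x_4=4$, and any split meeting the demands will do. This kernel is tied, and the cost near it is of order $\sqrt t$ steps.

At $(\frac12,\frac14,\frac12,\frac14)$, the two optimal bases have prices $(0,\frac12,2,\frac32)$ and $(2,\frac32,0,\frac12)$. Here $V^\star$ is not differentiable, but the kernel is untied and the cost is bounded.

## IV. Theoretical Analysis

We first give an upper and a lower risk bound, and then combine them with the geometry of (1). Throughout, $C$ and $\alpha$ denote large and small positive constants that may change from line to line.

### A. Allocation and Risk Bounds

**Lemma 1.** *On compact sets of $(P,b)$, the optimal solutions of (1) are bounded and $L$ is Lipschitz. For the demands $c_i^2$, the set of optimal bases is locally constant on an open set $\mathcal P_{\rm reg}$ of full measure.*

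*Proof.* A multiple of $\mu^0>0$ is feasible, which bounds $x$. The identity $\sum_i\lambda_i\mu_i^0=1$ bounds every feasible $\lambda$, and hence $h$.

If $x$ is optimal for $(P,b)$ and $(h',\lambda')$ is optimal for $(P',b')$, then
$$
L(P',b')\le\lambda'\cdot x+\lambda'\cdot(b'-b)=L(P,b)+h'\cdot\sum_ix_i(P_i'-P_i)+\lambda'\cdot(b'-b).
$$
This gives the Lipschitz bound.

The functions $\Delta_B$, $\theta_{B,k}$ and $\Delta_B\lambda_i^B$ are real-analytic on the connected set $\mathcal P$. Removing the zero sets of those that are not identically zero leaves $\mathcal P_{\rm reg}$. ∎

For any policy and any $h$, telescoping gives
$$
\sum_i(1+g_i\cdot h)\,\mathbb ET_i=t+\mathbb E[h(s_t)-h(s_0)].\tag{2}
$$

Let $\mathcal E$ be the event that $\|Q-P\|\le t^{-2/5}$ and each pilot visit count is within $t^{3/5}$ of $m\mu_i^0(P)$. By Lemma 3 in Appendix A, $\mathbb P(\mathcal E^c)$ decays faster than any power of $t$, and $\sqrt t\,\|Q-P\|$ has bounded moments of every order. Expectations involving $Q$ are restricted to $\mathcal E$.

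Let $W_{ij}$ be the pilot count of transitions $i\to j$, minus $P_{ij}$ times the pilot count of $i$. Let $\psi_v(w)=\mathbb E|w+\sqrt v Z|$, where $Z$ is standard normal. Sums over $j$ run over the support of $P_i$.

**Proposition 1.** *Run Steps 1, 3 and 4 with any pilot-measurable $d\in\mathcal D^{(Q)}$. Suppose that on $\mathcal E$, for every $i$,*
$$
d_i\ge\phi_i(Q)+e_i,\qquad |e_i|=O\big(t^{-1/2}+\|Q-P\|\big).
$$
*Here $e_i$ is pilot-measurable, $\phi_i$ is deterministic with bounded first and second derivatives near $P$, and $\phi_i(P)=c_i^2(P)/L(P)$. Then, for any minimax allocation $d^\star$ of $P$,*
$$
\frac{\mathbb E\|\widetilde P_i-P_i\|_1}{R_t^\star}\le 1-\mathbb E[\omega_ie_i]+\beta_i\sum_j\mathbb E\big[f_{ij}\psi'_{u_{ij}}(W_{ij})\big]+O\Big(\frac1t+\frac{\|d-d^\star\|_{L^2}}{\sqrt t}\Big),\tag{3}
$$
*uniformly over $P\in\mathcal K$. The numbers $\beta_i\asymp t^{-1/2}$ and $u_{ij}\asymp t$ are deterministic. The random weights satisfy $\omega_i\ge\alpha$ and $\|\omega_i\|_{L^2}\le C$. None of $\beta_i,u_{ij},\omega_i$ depends on $K_1$ or $K_2$.*

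**Proposition 2.** *Fix the rows outside a set $I$ of pairs. Let $\zeta$ be a smooth, compactly supported probability density for the rows in $I$. Let $\lambda_i\ge0$, $i\in I$, be smooth functions of these rows near the support of $\zeta$, with $\ell=\sum_{i\in I}\lambda_ic_i^2>0$. Then every procedure satisfies*
$$
\int\zeta\,\frac{R_t(P)}{\gamma\sqrt{\ell/t}}\ \ge\ \frac32-\frac1{2t}\int\zeta\sum_{i\in I}\lambda_i\,\mathbb ET_i-\frac Ct ,\tag{4}
$$
*where $C$ depends on neither the procedure nor the fixed rows.*

The proofs are in Appendices B and C.

### B. Proof of Theorem 1

(a) Choose a ball in $\mathcal K\cap\mathcal P_{\rm reg}$ on which one basis $B$ is optimal. Apply Proposition 2 to all rows, with $\zeta$ supported in the ball and $\lambda=\lambda^B$, so that $\ell=L$. By (2), the right side of (4) is at least $1-C/t$.

(b) By Lemma 1,
$$
d_i\ge \frac{b_i}{L(Q,b)}\ge \frac{c_i^2(P)}{L(P)}-O\big(t^{-1/2}+\|Q-P\|\big).
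$$
Apply (3) with $\phi_i$ constant. Since $|\psi_u'|\le1$ and $f$ is bounded, the regret is $O(t^{-1/2})$.

Now let $\mathcal K\subset\mathcal P_{\rm reg}$ and $K_1=K_2=0$. On $\mathcal E$, Step 2 selects the first basis $B$ that is optimal for $P$. Thus $d=d^B(Q)$, where $d^B=x^B/\sum_ix_i^B$ is a deterministic smooth map. Take $d^\star=d^B(P)$ and $e_i=0$. Let $\phi_i$ be $d_i^B$ minus the nonnegative constant $d_i^\star-c_i^2(P)/L(P)$. Then $\|d-d^\star\|_{L^2}=O(t^{-1/2})$, and (3) gives regret $O(1/t)$.

(c) Fix $P$. On $\mathcal E$ we have $\|Q-P\|=o(\tau)$. For large $t$, the sets passing the test are therefore exactly the optimal bases of $P$, and the preceding argument applies. ∎

### C. Tied Kernels

We prove the lower bound in Theorem 2(ii). The upper bound is Theorem 1(b).

**Step 1: a nearby kernel with two optimal allocations.** Let $B$ witness that $P^0$ is tied, and put $h=h^B$. Let $J$ be the set of zero-price pairs and $I$ its complement. Then $|J|\ge S$, and $I$ is nonempty because $L>0$.

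Replacing $P_i$ by $P_i+\epsilon_ig_i$ multiplies $g_i$ by $1+\epsilon_i$. By Assumption 2, for small $\epsilon_0>0$ we can choose small $\epsilon_i$, $i\in I$, so that each $c_i^2g_i$ is multiplied by $1+\epsilon_0$. Call the new kernel $P^1$.

At $P^1$, the prices given by $h$ remain zero on $J$ and positive on $I$. Let $x$ equal $c_i^2(P^1)$ on $I$ and $(1+\epsilon_0)x_i^B$ on $J$. It satisfies the flow equation and strictly exceeds the demands on $J$. By complementary slackness it is optimal.

Since $|J|>\dim H$, there is a nonzero $z$ supported on $J$ with $\sum_iz_ig_i=0$. Scale $z$ so that $x\pm z$ strictly exceed the demands on $J$, and so that $z_k>0$ for some $k$. Both vectors are optimal. Thus $P^0$ is a limit of kernels with several minimax allocations.

**Step 2: two families of kernels.** Let $P$ agree with $P^1$ on $J$, and let its other rows range over a small ball carrying a smooth density $\zeta$. Set $x_i=c_i^2(P)$ on $I$ and adjust the coordinates in $B$ to restore the flow equation. Then $x\pm z$ and $h$ remain optimal throughout the ball, with uniform slack on $J$.

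Let $P^\pm$ be $P$ with $g_k$ multiplied by $1\mp\epsilon$. All these kernels lie in $\mathcal K$ when the perturbations are small. Dividing the $k$th coordinate of $x\mp z$ by $1\mp\epsilon$ gives a feasible vector for $P^\pm$. Therefore
$$
L(P^+)+L(P^-)\le2L(P)-2\epsilon z_k+O(\epsilon^2).
$$
Concavity of the square root gives, for small $\epsilon>0$,
$$
R_t^\star(P^+)+R_t^\star(P^-)\le(2-\alpha\epsilon)R_t^\star(P).\tag{5}
$$

**Step 3: no procedure suits both families.** Apply Proposition 2 to each family with $\lambda_i=1+g_i\cdot h$ for $i\in I$. In both cases $\ell=L(P)$. Under $P^\pm$ we have $1+g_k\cdot h=\pm\epsilon$, so (2) and (4) yield
$$
\int\zeta\,\frac{R_t(P^\pm)}{R_t^\star(P)}\ge1\pm\frac{\epsilon}{2t}\int\zeta\,\mathbb E_{P^\pm}T_k-\frac Ct .
$$
The two trajectory laws have relative entropy at most $Ct\epsilon^2$. Pinsker's inequality gives $|\mathbb E_{P^+}T_k-\mathbb E_{P^-}T_k|\le Ct^{3/2}\epsilon$. Add the two bounds and use (5). With $\rho=\sup_{\mathcal K}\mathrm{Reg}_t$, this gives
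$$
(1+\rho)(2-\alpha\epsilon)\ge2-C\epsilon^2\sqrt t-C/t.
$$
Taking $\epsilon$ to be a small constant times $t^{-1/2}$ shows that $\rho$ is at least a constant times $t^{-1/2}$. ∎

### D. Untied Kernels

Fix an untied $P^0$ satisfying Assumption 2, and let $\mathfrak B$ be its set of optimal bases. For $B\in\mathfrak B$, let $\ell_B=\sum_i\lambda_i^Bc_i^2$. Let $\Theta_B$ consist of those $\theta_{B,k}$ that vanish at $P^0$.

Near $P^0$, the prices $\lambda^B$ are at least $\alpha$ off $B$. Hence $B$ is optimal there exactly when all members of $\Theta_B$ are nonnegative.

**Lemma 2.** *For $(Q,b)$ near $(P^0,c^2(P^0))$, every optimal basis belongs to $\mathfrak B$, and*
$$
L(Q,b)=\max_{B\in\mathfrak B}\lambda^B(Q)\cdot b.
$$
*The optimal $x$ is unique and Lipschitz in $(Q,b)$. For $B\in\mathfrak B$ and $\theta\in\Theta_B$, near $P^0$,*
$$
L-\ell_B\ge\alpha\max\{-\theta,0\},\qquad \sum_i\lambda_i^Br_i\ge\alpha\,\varrho(\sqrt t\,\theta).\tag{6}
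$$

*Proof.* Consider a vertex of the dual optimal polytope at $P^0$. The vectors $g_i$ of its zero-price pairs span $H$. These pairs include the independent set on which a basic optimal $x$ exceeds its demands. Extending that set within the zero-price pairs gives an optimal basis. Since $P^0$ is untied, the zero-price set equals this basis.

Suppose $B'$ is optimal along a sequence tending to $(P^0,c^2(P^0))$. By Lemma 1, a subsequence of the dual solutions converges to a dual optimum at $P^0$ whose prices vanish on $B'$. Some optimal vertex then also has zero prices on $B'$. Hence $B'\in\mathfrak B$, and the formula for $L$ follows by weak duality.

Let $B$ be optimal at $(Q,b)$, and let $x'$ be optimal at $(Q',b')$. Then
$$
\sum_{i\notin B}\lambda_i^B(Q')(x_i'-b_i')=L(Q',b')-\lambda^B(Q')\cdot b'=O\big(\|Q'-Q\|+\|b'-b\|\big).
$$
This bounds $x'-b'$ off $B$, and the flow equation determines $x'$ on $B$. Uniqueness and the Lipschitz property follow.

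For $\theta=\theta_{B,k}$, choose $h'\in H$ with $h'\cdot g_l=\mathbf 1\{l=k\}$ for $l\in B$. The flow equation gives
$$
\theta/\Delta_B=-c_k^2-\sum_{i\notin B}c_i^2\,h'\cdot g_i.\tag{7}
$$
For a small fixed $\epsilon>0$, the vector $h^B+\epsilon h'$ is dual feasible and has value $\ell_B-\epsilon\theta/\Delta_B$. This proves the first inequality in (6).

At $P^0$ the left side of (7) vanishes, so $h'\cdot g_i\ne0$ for some $i\notin B$. The derivative of $\theta$ along $P_i+\epsilon g_i$ is then $-\Delta_B\chi_i\,h'\cdot g_i\ne0$. Thus both $\|y_i^\theta\|$ and $\lambda_i^B$ are bounded below near $P^0$. This proves the second inequality. ∎

Lemma 2 completes the characterization of tied kernels. Its second inequality says that every kink can be exploited by a row whose samples have positive price.

*Proof of Theorem 2(i).* The lower bound is Theorem 1(a). By compactness, it suffices to prove the upper bound for $P$ in a small neighborhood of each $P^0\in\mathcal K$. In this proof $C$ and $\alpha$ do not depend on $K_1\ge1$ or $K_2$, although the $O(\cdot)$ terms may.

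Let $B_*$ be optimal at $P$, and put
$$
\delta=\min_{\theta\in\Theta_{B_*}}\theta(P),\qquad\varrho_*=\varrho(\sqrt t\,\delta).
$$
If $\Theta_{B_*}$ is empty, take $\delta=\infty$ and $\varrho_*=0$. Define the nonnegative quantities
$$
G=L(Q)-\ell_{B_*}(Q),\qquad \Gamma=L(Q)-L(Q,b).
$$
Here $G$ is the loss from crossing a kink, and $\Gamma$ is the saving from the reduced demands. On $\mathcal E$ we have $G\le C\|Q-P\|$ and $\Gamma=O(t^{-1/2})$. Hence
$$
d_i\ge\frac{b_i}{L(Q,b)}\ge\frac{c_i^2(Q)}{\ell_{B_*}(Q)}+e_i,\qquad
e_i=\alpha\Gamma-CG-CK_1t^{-1/2}r_i(Q).
$$
Proposition 1 applies with $\phi_i=c_i^2/\ell_{B_*}$. Lemma 2 gives $\|d-d^\star\|_{L^2}=O(t^{-1/2})$. It remains to bound the two middle terms of (3).

**Step 1: the saving covers the loss.** We have $G=0$ unless $\|Q-P\|\ge\alpha\delta$. Therefore
$$
G\le C\varrho_*\|Q-P\|\big(1+t\|Q-P\|^2\big),\qquad \|G\|_{L^2}\le Ct^{-1/2}\varrho_* .
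$$
For the saving, assume $\varrho_*>0$, since otherwise $G=0$. By Lemma 2,
$$
\sqrt t\,\Gamma=\min_{B\in\mathfrak B}\Big[\sqrt t\,(L-\ell_B)(Q)+K_1\sum_i\lambda_i^B(Q)r_i(Q)\Big].
$$
Work on the event $\|Q-P\|\le C/\sqrt t$, which has probability at least $1/2$. There are two cases.

- If $B$ is not optimal at $Q$, some $\theta\in\Theta_B$ has $\theta(Q)<0$. By (6), the bracket is at least $\alpha\inf_{x\ge0}[x+K_1\varrho(x)]\ge\alpha K_1^{1/3}$.
- If $B$ is optimal at $Q$, some $\theta\in\Theta_B$ has $\theta(P)\le\delta$. For $B=B_*$ this is the definition of $\delta$. For $B\ne B_*$, failure would make $x^B$ strictly exceed its demands on $B$ at $P$. That would force $\lambda^{B_*}$ to vanish on $B$, which is impossible. Thus $0\le\theta(Q)\le\delta+C/\sqrt t$, and the bracket is at least $\alpha K_1\varrho_*$.

It follows that $\mathbb E\Gamma\ge\alpha K_1^{1/3}t^{-1/2}\varrho_*$. For large $K_1$, we therefore have $\mathbb E[\omega_i(\alpha\Gamma-CG)]\ge0$.

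The inequality $\varrho(x+x')\le2(1+x'^2)\varrho(x)$ gives $\|r_i(Q)\|_{L^2}\le Cr_i(P)+O(t^{-1/2})$. Consequently,
$$
-\mathbb E[\omega_ie_i]\le CK_1t^{-1/2}r_i(P)+O(1/t).\tag{8}
$$

**Step 2: shrinkage pays for the reduced demand.** Fix $\theta,i,j$, and write $x=\sqrt t\,\theta(P)$ and $u=u_{ij}$. Up to an error $O(1/t)$ in $L^2$,
$$
\theta(Q)-\theta(P)=\sum_l\frac{\nabla_l\theta(P)\cdot W_l}{m\mu_l^0(P)} .
$$
Lemma 5 in Appendix A gives, uniformly in $x$,
$$
\mathbb E\big[\arctan(\sqrt t\,\theta(Q))\,\psi_u'(W_{ij})\big]
=\mathbb E\big[\arctan(x+Z_1)\,\psi'_{u/t}(Z_2)\big]+O(t^{-1/2}).
$$
Here $(Z_1,Z_2)$ is centered Gaussian, with bounded variances and covariance $y_{ij}^\theta(P)$.

Since $\mathbb E\psi'_{u/t}(Z_2)=0$, Gaussian interpolation writes the last expectation as
$$
y_{ij}^\theta(P)\int_0^1\mathbb E_q\big[\varrho(x+Z_1)\,\psi''_{u/t}(Z_2)\big]\,dq,
$$
where $\mathbb E_q$ keeps the variances and multiplies the covariance by $q$. The function $\psi''_{u/t}$ is twice a normal density. Restricting to $|Z_1|,|Z_2|\le C$ shows that the integral is at least $\alpha\varrho(x)$.

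Replacing $y_{ij}^\theta(Q)$ by $y_{ij}^\theta(P)$ in $f_{ij}$ costs $O(t^{-1/2})$. Summing over $\theta$ and $j$ yields
$$
\sum_j\mathbb E\big[f_{ij}\psi'_{u_{ij}}(W_{ij})\big]\le-\alpha K_2r_i(P)+O(t^{-1/2}).\tag{9}
$$

By (3), (8) and (9), the regret of row $i$ is at most
$$
(CK_1-\alpha K_2)\,t^{-1/2}r_i(P)+O(1/t).
$$
Choosing $K_2\ge CK_1/\alpha$ completes the proof. ∎

## V. Discussion and Conclusion

### A. The Risk and Its Surrogate

The surrogate in [7] takes a maximum over realized visit counts, so their fluctuations enter at first order. The risk takes expectations first. Proposition 1 shows that centered linear fluctuations then cancel, even though they are correlated with the estimation errors. This is why the $t^{-1/2}$ lower bounds of [4] do not apply here.

Theorem 1(c) is consistent with Theorem 2(ii). The hard kernels in the latter change with $t$ and lie at distance of order $t^{-1/2}$ from a tie. There the learner must send a constant fraction of its steps along one of two routes, and it cannot tell which is cheaper.

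### B. Scope

The constants are instance dependent, and we have not tracked their growth with the size of the MDP. The horizon is known, and the uniform bounds keep nonzero transition probabilities away from zero. The families of bases used by the algorithm can be exponentially large. Without Assumption 2, Theorem 1 still holds, but the local uniform rate on the null set $\mathcal P\setminus\mathcal P_{\rm reg}$ remains undetermined.

### C. Conclusion

The limit of minimax active model estimation is $\sqrt{2/\pi}\,V^\star/\sqrt t$, over all policies and estimators. One change of policy reaches it within a bounded number of steps. Under Assumption 2, ties between optimal allocations are the only obstruction to a uniform bound, and they cost order $\sqrt t$ steps.

## Appendix A: Expansions for a Stationary Policy

Run a stationary policy $\pi\ge\alpha$ for $n$ steps, from any initial distribution, with $P$ in a compact subset of $\mathcal P$. An *additive functional* is the sum over these steps of a bounded function of the current pair and the next state. All bounds below are uniform in these choices.

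**Lemma 3.** *For an $\mathbb R^2$-valued additive functional $Y$ and $z$ in a fixed complex ball around $0$,*
$$
\mathbb Ee^{z\cdot Y}=\exp\big(n\Lambda(z)+\Lambda_n(z)\big).
$$
*The functions $\Lambda,\Lambda_n$ are holomorphic, uniformly bounded and zero at $0$. Moreover, $\Lambda$ is Lipschitz in $\pi$ and does not depend on $n$ or the initial distribution.*

*Consequently, each cumulant of $Y$ is $n$ times a Lipschitz function of $\pi$, plus $O(1)$. Also $\|Y-\mathbb EY\|_{L^p}=O(\sqrt n)$ for every $p$.*

*Proof.* The transform is an average of the entries of $M_z^n\mathbf 1$, where $M_z$ is the exponentially tilted state transition matrix. The matrix $M_0$ is irreducible, with a period $q$ determined by the zero pattern. Its eigenvalues of modulus one are the $q$th roots of unity, and they are simple. Since $M_z$ has the same cyclic block pattern, its spectrum is invariant under multiplication by these roots.

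By analytic perturbation and compactness, for small $z$ these eigenvalues become $e^{\Lambda(z)}$ times the roots of unity. Here $\Lambda$ is analytic in $z$ and the parameters, and the spectral projections are bounded. The rest of the spectrum lies inside a uniformly smaller circle, on which the resolvent is bounded.

Hence $e^{-n\Lambda(z)}\mathbb Ee^{z\cdot Y}$ is uniformly bounded and equals $1$ at $0$. Cauchy's estimate puts it within $1/2$ of $1$ on a smaller ball, where we take its logarithm. Cauchy's estimates also give the claim about cumulants, which implies the moment bound. ∎

For $v\asymp n$, the function $\psi_v$ is even, $\partial_v\psi_v=\psi_v''/2$, and $|\psi_v^{(r)}|=O(n^{(1-r)/2})$ for $r\ge1$.

**Lemma 4.** *Let $P_{ij}>0$, and let $W$ be the number of transitions $i\to j$ minus $P_{ij}$ times the number of visits to $i$. Put $v=\mathbb EW^2$. Let $X$ be an additive functional minus its mean. Uniformly in $w\in\mathbb R$,*
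$$
\begin{aligned}
\mathbb E|w+W|&=\psi_v(w)+\tfrac16\mathbb E[W^3]\,\psi_v'''(w)+O(n^{-1/2}),\\
\mathbb E\big[X|w+W|\big]&=\mathbb E[XW]\,\psi_v'(w)+O(n^{1/2}).
\end{aligned}\tag{10}
$$
*For deterministic $u\asymp n$,*
$$
\begin{aligned}
\mathbb E\psi_u(W)&=\gamma\sqrt{u+v}+O(n^{-1/2}),\\
\mathbb E\psi_u^{(r)}(W)&=O(n^{-r/2})\qquad(r=1,3),\\
\mathbb E\big[X\psi_u^{(r)}(W)\big]&=O(n^{(1-r)/2})\qquad(r=0,2).
\end{aligned}\tag{11}
$$

*Proof.* The process $W$ is a martingale. Thus $v$ equals $P_{ij}(1-P_{ij})$ times the expected number of visits, and $v\asymp n$. Expanding the cumulant function of Lemma 3 gives, for real $|\xi|\le\xi_0$ with $\xi_0$ small,
$$
\begin{aligned}
\mathbb Ee^{\mathrm i\xi W}&=e^{-v\xi^2/2}\big(1+\tfrac16(\mathrm i\xi)^3\mathbb EW^3\big)+O\big((n\xi^4+n^2\xi^6)e^{-v\xi^2/4}\big),\\
\mathbb E[Xe^{\mathrm i\xi W}]&=\mathrm i\xi\,\mathbb E[XW]\,e^{-v\xi^2/2}+O\big((n\xi^2+n^2\xi^4)e^{-v\xi^2/4}\big).
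\end{aligned}
$$
Use the representation $|x|=\gamma^2\int_0^\infty(1-\cos\xi x)\,\xi^{-2}d\xi$. The Gaussian terms above, integrated over all $\xi$, give the main terms of (10).

Split the remainders using a smooth cutoff $\kappa$ that equals $1$ on $[0,\xi_0/2]$ and vanishes beyond $\xi_0$. The parts weighted by $\kappa$ are $O(n^{-1/2})$ and $O(n^{1/2})$, respectively. In the other parts, the Gaussian terms are exponentially small. What remains are constant multiples of $\mathbb E\Phi(w+W)$ and $\mathbb E[X\Phi(w+W)]$, where
$$
\Phi(x)=\int_0^\infty(1-\kappa(\xi))\cos(\xi x)\,\xi^{-2}d\xi .
$$
Two integrations by parts give $|\Phi(x)|\le C/(1+x^2)$. The second expectation is therefore $O(\mathbb E|X|)=O(\sqrt n)$. For the first, Esseen's concentration inequality [15] gives
$$
\sup_x\mathbb P(|W-x|\le1)\le C(\xi_0)\int_{-\xi_0}^{\xi_0}|\mathbb Ee^{\mathrm i\xi W}|\,d\xi=O(n^{-1/2}).
$$
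Summing over unit intervals proves (10).

To obtain (11), convolve (10) in $w$ with the $r$th derivative of the $N(0,u)$ density, whose $L^1$ norm is $O(n^{-r/2})$. Then evaluate at $w=0$, where the odd derivatives of $\psi_{u+v}$ vanish. ∎

**Lemma 5.** *Let $Y$ be a two-dimensional additive functional that is a martingale. Let $\Sigma(s)$ be the conditional covariance of an increment from state $s$, with stationary mean $\bar\Sigma$. If $F$ has bounded second and third derivatives and $Z\sim N(0,\bar\Sigma)$, then*
$$
\mathbb EF(Y_n/\sqrt n)=\mathbb EF(Z)+O(n^{-1/2}).
$$

*Proof.* Put $F_k(y)=\mathbb EF\big((y+\sqrt{n-k}\,Z)/\sqrt n\big)$ and $A_k=\nabla^2F_{k+1}(Y_k)$. Taylor's formula gives
$$
\mathbb E[F_{k+1}(Y_{k+1})-F_k(Y_k)]=\tfrac12\mathbb E\langle A_k,\Sigma(s_k)-\bar\Sigma\rangle+O(n^{-3/2}).
$$
Poisson's equation has a bounded solution $\Xi$, so that $\Sigma(s_k)-\bar\Sigma=\Xi(s_k)-\mathbb E[\Xi(s_{k+1})\mid s_k]$. Substitute this and sum by parts, using $A_k=O(n^{-1})$ and $A_k-A_{k-1}=O(n^{-3/2})$. ∎

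## Appendix B: Proof of Proposition 1

Write $O_*(x)$ for a random variable whose $L^p$ norm on $\mathcal E$ is $O(x)$ for every $p$. Restricting polynomially bounded quantities to $\mathcal E$ changes their means negligibly.

By Lemma 3, $Q_{lj}-P_{lj}=W_{lj}/(m\mu_l^0(P))+O_*(1/t)$. Hence any deterministic $\phi$ with bounded first and second derivatives satisfies
$$
t\big(\phi(Q)-\phi(P)\big)=X+O_*(1)\tag{12}
$$
for a centered additive functional $X$ of the pilot.

Fix $i,j$ with $P_{ij}>0$, and set
$$
\sigma^2=P_{ij}(1-P_{ij}),\qquad \nu=tc_i^2/L,\qquad a=m\mu_i^0(P),
$$
$$
D=t^{-1/2}+\|Q-P\|+\|d-d^\star\|.
$$
Since $\nu\ge2m$ and $\mu_i^0\le1-\alpha$, we have $\nu-2a\ge\alpha t$. Let $N_1,N_2$ be the visit counts of $i$ in the two stages, and $W_1,W_2$ the centered counts of $i\to j$. Let $\mathcal F$ be the pilot history.

**Step 1: the conditional mean count.** On $\mathcal E$, the vector $(td-m\mu^0(Q))/n$ belongs to $\mathcal D^{(Q)}$ and is bounded below. Thus $\pi\ge\alpha$, and this vector equals $\mu(\pi,Q)$. Let $\bar\pi$ be the deterministic choice of policy obtained by using $(d^\star,P)$ in Step 3. Then $\|\pi-\bar\pi\|\le CD$.

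Let $M=\mathbb E[N_2\mid\mathcal F]=n\mu_i(\pi,P)+O(1)$. Since $\mu$ is smooth,
$$
\mu_i(\pi,P)-\mu_i(\pi,Q)=\mu_i(\bar\pi,P)-\mu_i(\bar\pi,Q)+O(D\|Q-P\|).
$$
It follows that $M\ge M'$, where
$$
M'=t\phi_i(Q)+te_i-m\mu_i^0(Q)+n\big[\mu_i(\bar\pi,P)-\mu_i(\bar\pi,Q)\big]-C-CtD\|Q-P\|.
$$
By (12), there are centered additive functionals $X_1,X_2$ of the pilot such that
$$
N_1=a+X_1+O(1),\qquad M'=\nu-a+X_2+te_i+O_*(\sqrt t)\,D.\tag{13}
$$
On $\mathcal E$ we also have $M'-N_1=\nu-2a+O(t^{3/5})>0$.

**Step 2: the conditional risk.** Put $N=N_1+M$, $X=N_2-M$ and $w=W_1+f_{ij}$. The error in entry $(i,j)$ is $|w+W_2|/(N+X)$. Since $N+X\ge N_1\ge\alpha t$,
$$
\frac1{N+X}=\frac1N-\frac X{N^2}+O(X^2/t^3).
$$
Applying (10) to the second stage gives
$$
\mathbb E\big[|\widetilde P_{ij}-P_{ij}|\,\big|\,\mathcal F\big]
=\frac{\psi_{\sigma^2M}(w)}N+\frac{A_3\,\psi'''_{\sigma^2M}(w)}{6N}-\frac{A_2\,\psi'_{\sigma^2M}(w)}{N^2}+O_*(t^{-3/2}),
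$$
where $A_3=\mathbb E[W_2^3\mid\mathcal F]$ and $A_2=\mathbb E[XW_2\mid\mathcal F]$.

By Lemma 3, each of $M,N,A_2,A_3$ is within $O_*(t)D$ of a deterministic number of size $O(t)$. For $M$ and $N$ these numbers are also at least $\alpha t$. In the two middle terms, substitute these numbers and replace $w$ by $W_1$. The change is $O_*(t^{-1})D$, and the resulting terms have mean $O(t^{-3/2})$ by (11).

**Step 3: the main term.** Let $\Psi(w,N_1,M)=\psi_{\sigma^2M}(w)/(N_1+M)$. Homogeneity gives $2v\,\partial_v\psi_v=\psi_v-w\psi_v'\le\psi_v$. Therefore
$$
\partial_M\Psi\le-\Psi\,\frac{M-N_1}{2M(N_1+M)}.\tag{14}
$$
Since $M\ge M'>N_1$, replacing $M$ by $M'$ can only increase $\Psi$.

Set $u=u_{ij}=\sigma^2(\nu-a)$ and expand around $(W_1,a,\nu-a)$ using (13):
$$
\Psi(w,N_1,M')=\frac{\psi_u(W_1)+f_{ij}\psi_u'(W_1)}\nu+X_1\,\partial_{N_1}\Psi+(X_2+te_i)\,\partial_M\Psi+O_*(t^{-1})D .
$$
All second-order terms are $O_*(t^{-3/2})$, and the first derivatives are
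$$
\partial_{N_1}\Psi=-\frac{\psi_u(W_1)}{\nu^2},\qquad
\partial_M\Psi=\frac{\sigma^2\psi_u''(W_1)}{2\nu}-\frac{\psi_u(W_1)}{\nu^2}.
$$
By (11), the terms containing $X_1$ and $X_2$ have mean $O(t^{-3/2})$. Since $u+\mathbb EW_1^2=\sigma^2\nu+O(1)$, (11) also gives
$$
\mathbb E\psi_u(W_1)/\nu=\gamma\sigma/\sqrt\nu+O(t^{-3/2}).
$$

Sum over $j$ and divide by $R_t^\star=\gamma c_i/\sqrt\nu$. This gives (3) with
$$
\beta_i=\frac1{\nu R_t^\star},\qquad \omega_i=-\frac t{R_t^\star}\sum_j\partial_M\Psi .
$$
The formula for $\partial_M\Psi$ shows that $\omega_i=O_*(1)$. Finally, $\omega_i\ge\alpha$ follows from (14), $\nu-2a\ge\alpha t$ and $\psi_u\ge\gamma\sqrt u$. ∎

## Appendix C: Proof of Proposition 2

**Step 1: a bound for Beta laws.** Let $w\ge0$ have bounded $C^2$ norm and support in $[2\epsilon,1-2\epsilon]$. Let $\langle\cdot\rangle$ denote expectation under the density proportional to $p^k(1-p)^{N-k}$. We claim that, uniformly in $0\le k\le N$ and $a\in\mathbb R$,
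$$
\big\langle w(p)\,|p-a|\big\rangle\ge\gamma\Big\langle w(p)\sqrt{p(1-p)/N}\Big\rangle-CN^{-3/2}.\tag{15}
$$

Put $q=k/N$. If $q\notin[\epsilon,1-\epsilon]$, Chebyshev's inequality gives $\langle w\rangle=O(1/N)$, and (15) follows.

Otherwise write $p=q+sz$ with $s^2=q(1-q)/N$, and let $\varphi$ be the standard normal density. The density of $z$ is
$$
\varphi(z)(1+\beta z^3)+O(N^{-1}e^{-\alpha z^2}),\qquad \beta=O(N^{-1/2}).
$$
This follows from Taylor's formula for $|z|\le N^{1/6}$ and from Pinsker's inequality elsewhere.

Put $w_0=w(q)$. Since $w\ge0$ and $w''$ is bounded, $w'(q)^2\le Cw_0$. Multiplying the density by $w$ gives
$$
\varphi(z)\big(w_0+\upsilon(z)\big)+O(N^{-1}e^{-\alpha z^2}),\qquad \upsilon(z)=w'(q)sz+w_0\beta z^3 .
$$
The function $\upsilon$ is odd, and $\int|\upsilon|\varphi\le C\sqrt{w_0/N}$. The same expansion, applied to $w(p)\sqrt{p(1-p)}$, shows that the first term on the right of (15) is $\gamma s(w_0+O(1/N))$.

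Fix a large constant $C_1$. If $w_0\le C_1/N$, then (15) already follows. Otherwise write $a=q+sx$. Since $\int|z|\upsilon\varphi=0$ and $\psi_1(x)\ge\gamma+\alpha\min\{x^2,|x|\}$,
$$
\frac{\langle w\,|p-a|\rangle}s\ge\gamma w_0+\alpha w_0\min\{x^2,|x|\}-C|x|\sqrt{w_0/N}-\frac CN .
$$
For $|x|\le1$, the two middle terms sum to at least $-C/N$. For $|x|>1$, their sum is nonnegative when $C_1$ is large. This proves (15).

**Step 2: adaptive sampling.** Fix $i\in I$ and all other rows. Put $\nu=tc_i^2/\ell$. Choose an integer $N_0\asymp t$ with $N_0\le\nu/4$ on the support of $\zeta$. After the run, append independent draws from $P_i$ until this row has $N=\max\{T_i,N_0\}$ samples. The estimator ignores the extra draws.

Fix $j$. Parametrize $P_i$ by $p=P_{ij}$ and the conditional law on the other states, and fix that conditional law. The Jacobian is a constant times a power of $1-p$, which we absorb into the weight.

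Conditionally on the procedure's internal randomness, each complete outcome has probability $A\,p^k(1-p)^{N-k}$, with $A$ independent of $p$. These probabilities sum to one for every $p$. Apply (15) to each outcome with $a=\widetilde P_{ij}$, multiply by $A\int_0^1p^k(1-p)^{N-k}dp$, and sum. The total error is at most $CN_0^{-3/2}$.

Integrating over the remaining parameters and summing over $j$ gives
$$
\int w\,\mathbb E\|\widetilde P_i-P_i\|_1\ge\gamma\int w\,c_i\,\mathbb EN^{-1/2}-Ct^{-3/2},\qquad
w=\frac{\zeta\lambda_ic_i^2}{\gamma\,\ell^{3/2}} .
$$
Moreover,
$$
N^{-1/2}\ge\nu^{-1/2}\Big(\frac32-\frac{T_i}{2\nu}\Big).
$$
When $N=T_i$, this is the tangent inequality for a convex function. When $N=N_0$, it follows from $N_0\le\nu/4$.

Substituting and multiplying by $\sqrt t$, we obtain
$$
\int\zeta\,\frac{\lambda_ic_i^2}{\ell}\cdot\frac{\mathbb E\|\widetilde P_i-P_i\|_1}{\gamma\sqrt{\ell/t}}
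\ge\int\zeta\Big(\frac{3\lambda_ic_i^2}{2\ell}-\frac{\lambda_i\mathbb ET_i}{2t}\Big)-\frac Ct .
$$
The weights $\lambda_ic_i^2/\ell$ are nonnegative and sum to one. Summing over $i\in I$ proves (4). ∎
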